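# A SHORT PROOF THAT THE REGULARIZED NEWTON DYNAMIC MAY CONVERGE ONLY WEAKLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Baillon proved that the Regularized Newton dynamic

$$
\text{(RN)}\qquad \begin{cases} v(t)\in A(x(t)),\\ \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,\end{cases}
$$

with $A$ a convex subdifferential on $\ell^2(\mathbb N)$ and $\lambda$ a large constant, can have a trajectory that converges weakly but not strongly. Their proof starts from Baillon's counterexample for the steepest descent. We give a short proof that uses no earlier counterexample. Our operator $A$ is the projection onto an explicit intersection of half-spaces, so it is the gradient of a convex $\mathcal C^{1,1}$ function, and it works for every constant $\lambda>0$. One differential inequality keeps a trajectory close to a curve that moves slowly on the unit sphere. The same operator gives counterexamples for variable parameters, in open loop and in closed loop, under the hypotheses of the weak convergence theorems of Attouch–Svaiter and Attouch–Redont–Svaiter. These hypotheses allow $\lambda(t)\to0$.

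**Key-words.** Regularized Newton dynamic, weak versus strong convergence, Baillon's counterexample, metric projection, Gaussian curve.

**AMS subject classification.** 34G25, 47J35, 49M15, 90C25.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $A:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone operator with at least one zero. To solve $0\in Ax$, Attouch and Svaiter [3] introduced the system (RN), a Levenberg–Marquardt regularization of the continuous Newton method. They proved that $x(t)$ converges weakly to a zero of $A$, provided that

$$
\lambda(\cdot)\ \text{is bounded from above}\qquad\text{and}\qquad \liminf_{t\to+\infty}\frac{\dot\lambda(t)}{\lambda(t)}>-1. \tag{1}
$$

Attouch and Baillon [1, Theorem 3.4] showed that the convergence need not be strong. They obtained a closed convex proper function $\Phi:\ell^2(\mathbb N)\to\mathbb R^+\cup\{+\infty\}$ and a number $\lambda_0>0$ with the following property: for each constant $\lambda>\lambda_0$, some trajectory of (RN) with $A=\partial\Phi$ converges weakly, and not strongly, to a minimizer of $\Phi$. They also remark that $\Phi$ can be taken of class $\mathcal C^1$. Their argument takes Baillon's counterexample [4] as given. It transfers that example to Yosida approximations of small index by comparing two semigroups, and then passes to (RN) through Minty's parametrization.

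Discrete counterparts of [4] have been studied at length. Güler [10] treated the proximal algorithm. Hundal [11] treated alternating projections, using a cone generated by a curve, and his example was simplified in [12] and carried over to the proximal algorithm in [5].

The constructions closest to ours are those of Bauschke and Tung. In [6] they place the iterates of a firmly nonexpansive map on the rays through a *Gaussian curve*, that is, a curve of unit vectors whose inner products form a Gaussian kernel. The monotone operator obtained there is not a subdifferential [6, Remark 7.3]. In [7, 8] they use the same curve to simplify Hundal's example and to treat the proximal, gradient and accelerated gradient methods. There the orbit is identified exactly, by means of a projection formula for a cone and an implicit scalar recursion.

We use the Gaussian curve of [6], but we never compute an orbit. Let $w(t)$ be this curve with parameter $\ln\ln t$, and set

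$$
C=\Big\{c:\ \langle c,w(t)\rangle\le \frac1{t\ln^2t}\ \text{ for all } t\ge e^{10}\Big\},\qquad A=P_C .
$$

The proof rests on two facts.

a) Every vector $-\dot w(\tau)$ belongs to $C$. This follows from the concavity of $\ln\ln t$.

b) The function $1/(t\ln^2t)$ is integrable at infinity. Together with a), this keeps a solution of $\dot y+P_Cy=0$ within distance $1/2$ of $w$ for all time.

For a projection and a constant $\lambda$, a linear change of variables reduces (RN) to this last equation. We thus recover the theorem of Attouch and Baillon for all $\lambda>0$, with a $\mathcal C^{1,1}$ function that has a unique minimizer (Theorem 3.3). The complete proof occupies Sections 2 and 3. It needs only the basic properties of projections and the Cauchy–Lipschitz theorem.

Section 4 is a complement. It answers the questions of [1, Remark 3.5 b)] by showing that strong convergence also fails for every locally absolutely continuous parameter satisfying (1), and for the closed-loop laws covered by the weak convergence theorem of [2].

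## 2. THE REGULARIZED NEWTON DYNAMIC FOR A PROJECTION

As in [1, 3], a *strong global solution* of (RN) is a pair of locally absolutely continuous maps $x,v:[0,+\infty[\to\mathcal H$ that satisfies the inclusion for every $t$ and the equation for almost every $t$.

**2.1. The projection as a gradient.** Let $C\subset\mathcal H$ be a closed convex set containing $0$. The projection $P_C$ is nonexpansive, and $v=P_Cy$ if and only if

$$
v\in C\qquad\text{and}\qquad\langle c-v,y-v\rangle\le0\quad\text{for all }c\in C. \tag{2}
$$

Since $\langle c-v,v\rangle=\frac14\|c\|^2-\|v-\frac12c\|^2$, we get, for $v=P_Cy$ and $c\in C$,

$$
\langle c-v,y\rangle\le\langle c-v,v\rangle\le\tfrac14\|c\|^2. \tag{3}
$$

The function

$$
\Phi(y)=\max_{c\in C}\Big\{\langle c,y\rangle-\tfrac12\|c\|^2\Big\} \tag{4}
$$

is convex and nonnegative. The maximum is attained at $P_Cy$, which is therefore a subgradient of $\Phi$ at $y$. Hence

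$$
0\le\Phi(y')-\Phi(y)-\langle P_Cy,y'-y\rangle\le\langle P_Cy'-P_Cy,y'-y\rangle\le\|y'-y\|^2 .
$$

This gives the classical formula $\nabla\Phi=P_C$. In particular, $\Phi$ is of class $\mathcal C^{1,1}$.

**2.2. Reduction to the steepest descent.**

**Lemma 2.1.** *Let $A=P_C$, and let $\lambda>0$ be constant. The strong global solutions of (RN) are exactly the pairs*

$$
v=P_Cy,\qquad x=\frac{(1+\lambda)y-v}{\lambda}, \tag{5}
$$

*where $y$ solves $(1+\lambda)\dot y+P_Cy=0$ on $[0,+\infty[$.*

*Proof.* Relate $x,v,y$ by $(1+\lambda)y=\lambda x+v$. Then $y-v$ is a positive multiple of $x-v$, so by (2), $v=P_Cx$ if and only if $v=P_Cy$. The differential equation in (RN) reads $(1+\lambda)\dot y+v=0$. Finally, since $P_C$ is Lipschitz continuous, $x$ and $v$ are locally absolutely continuous if and only if $y$ is. $\square$

By the Cauchy–Lipschitz theorem, each Cauchy datum $(x_0,P_Cx_0)$ thus generates a unique strong global solution.

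## 3. AN EXPLICIT EXAMPLE WITHOUT STRONG CONVERGENCE

From now on $\mathcal H=\ell^2(\mathbb N)$, with canonical basis $(e_k)_{k\ge0}$. Up to a rescaling of the parameter, the Gaussian curve of [6, Section 3.1] is

$$
u(s)=e^{-s^2/2}\sum_{k\ge0}\frac{s^k}{\sqrt{k!}}\,e_k,\qquad\text{so that}\qquad\langle u(r),u(s)\rangle=e^{-(r-s)^2/2}.
$$

The power series has infinite radius of convergence, so $u$ is smooth. Put $T=e^{10}$ and, for $t\ge T$,

$$
s(t)=\ln\ln t,\qquad w(t)=u(s(t)),\qquad g(t)=-\dot w(t),\qquad \beta(t)=\frac1{t\ln^2t}.
$$

Note that $\|w(t)\|=1$ and $\int_t^\infty\beta=1/\ln t$. Define

$$
C=\{c\in\mathcal H:\ \langle c,w(t)\rangle\le\beta(t)\ \text{ for all }t\ge T\}. \tag{6}
$$

This set is closed and convex, and it contains $0$.

**Lemma 3.1.** *The following properties hold.*

*i) For every $\tau\ge T$, we have $g(\tau)\in C$, $\ \langle g(\tau),w(\tau)\rangle=0$, and $\|g(\tau)\|^2=\beta(\tau)/\tau$.*

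*ii) The positive multiples of elements of $C$ are dense in $\mathcal H$.*

*Proof.* i) Let $t,\tau\ge T$ and $d=s(\tau)-s(t)$. Differentiating $\langle w(\tau),w(t)\rangle=e^{-d^2/2}$ with respect to $\tau$ gives

$$
\langle g(\tau),w(t)\rangle=\dot s(\tau)\,d\,e^{-d^2/2}. \tag{7}
$$

This is nonpositive for $\tau\le t$. For $\tau>t$, the concavity of $s$ gives $0<d\le(\tau-t)\dot s(t)$, whence

$$
\langle g(\tau),w(t)\rangle\le\frac1{\tau\ln\tau}\cdot\frac{\tau-t}{t\ln t}\le\beta(t).
$$

Thus $g(\tau)\in C$. Evaluating (7) and its $t$-derivative at $t=\tau$ gives $\langle g(\tau),w(\tau)\rangle=0$ and $\|g(\tau)\|^2=\dot s(\tau)^2=\beta(\tau)/\tau$.

ii) The finitely supported sequences whose last nonzero term is negative are dense in $\mathcal H$. For such a sequence $c$, the function $e^{s^2/2}\langle c,u(s)\rangle$ is a polynomial in $s$ with negative leading coefficient. The continuous function $\langle c,w(t)\rangle/\beta(t)$ is therefore negative for large $t$, and so it is bounded from above on $[T,+\infty[$. Hence $\varepsilon c\in C$ for some $\varepsilon>0$. $\square$

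**Proposition 3.2.** *Let $y:[T,+\infty[\to\mathcal H$ be the solution of $\dot y+P_Cy=0$ with $y(T)=w(T)$. Then*

*i) $\|y(t)-w(t)\|\le\frac12$, and hence $\|y(t)\|\ge\frac12$, for all $t\ge T$;*

*ii) as $t\to+\infty$, $P_Cy(t)\to0$ strongly and $y(t)\rightharpoonup0$ weakly.*

*Proof.* Write $v=P_Cy$.

i) Since $g\in C$, inequality (3) gives $\langle g-v,y\rangle\le\frac14\|g\|^2\le\frac14\beta$. Since $v\in C$, definition (6) gives $\langle v,w\rangle\le\beta$. As $\langle g,w\rangle=0$, we obtain

$$
\frac12\frac d{dt}\|y-w\|^2=\langle g-v,y-w\rangle=\langle g-v,y\rangle+\langle v,w\rangle\le\frac54\,\beta. \tag{8}
$$

By integration, $\|y(t)-w(t)\|^2\le\dfrac5{2\ln T}=\dfrac14$.

ii) Taking $c=0$ in (3) gives

$$
\frac12\frac d{dt}\|y\|^2=-\langle v,y\rangle\le-\|v\|^2 .
$$

Hence $\int_T^\infty\|v\|^2<+\infty$ and $\|\dot y\|=\|v\|\le\|y\|\le1$. So $v$ is square integrable and Lipschitz continuous, which forces $v(t)\to0$. For $c\in C$, inequality (3) now yields

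$$
\langle c,y(t)\rangle\le\langle v(t),y(t)\rangle+\langle c-v(t),v(t)\rangle\longrightarrow0 .
$$

By Lemma 3.1 ii) and the boundedness of $y$, it follows that $\limsup_{t\to+\infty}\langle c,y(t)\rangle\le0$ for every $c\in\mathcal H$. Applying this to $c$ and to $-c$ gives $y(t)\rightharpoonup0$. $\square$

The theorem of Attouch and Baillon follows, in a stronger form.

**Theorem 3.3.** *Let $\Phi:\ell^2(\mathbb N)\to\mathbb R^+$ be the convex $\mathcal C^{1,1}$ function defined by (4) and (6). Then $(\partial\Phi)^{-1}(0)=\{0\}$. For every constant $\lambda>0$ there exists $(x_0,v_0)\in\partial\Phi$ such that the solution of*

$$
\begin{cases} v(t)\in\partial\Phi(x(t)),\\ \lambda\dot x(t)+\dot v(t)+v(t)=0,\\ x(0)=x_0,\quad v(0)=v_0\end{cases}
$$

*satisfies $x(t)\rightharpoonup0$ and $\liminf_{t\to+\infty}\|x(t)\|\ge\frac12$. In particular, $x(t)$ converges weakly, and not strongly, to a zero of $\partial\Phi$.*

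*Proof.* We have $\partial\Phi=P_C$. By (2), $P_Cp=0$ means that $\langle c,p\rangle\le0$ for all $c\in C$. By Lemma 3.1 ii), this holds only for $p=0$.

Let $y$ be given by Proposition 3.2, and apply Lemma 2.1 to $\tilde y(t)=y\big(T+\frac t{1+\lambda}\big)$. We obtain the solution

$$
v(t)=P_C\tilde y(t),\qquad x(t)=\Big(1+\frac1\lambda\Big)\tilde y(t)-\frac1\lambda v(t),
$$

and we take $(x_0,v_0)=(x(0),v(0))$. Since $v(t)\to0$, $\tilde y(t)\rightharpoonup0$ and $\|\tilde y(t)\|\ge\frac12$, both assertions follow. $\square$

**Remark 3.4.** a) Theorem 3.3 contains [1, Theorem 3.4], with arbitrary $\lambda_0>0$, as well as the $\mathcal C^1$ variant stated in [1, Remark 3.5 a)]. Proposition 3.2 also reproves Baillon's theorem [4], with a $\mathcal C^{1,1}$ function.

b) Estimate (8) is in the spirit of the variational principle of Brézis–Ekeland [9] and Nayroles [13]. For a convex function $h$, that principle measures how far $w$ is from solving $\dot w+\partial h(w)\ni0$ by the integral of $h(w)+h^*(-\dot w)+\langle\dot w,w\rangle$. When $h$ is the support function of $C$, the last two terms vanish and the first is at most $\beta$. Our function $\Phi$ is the Moreau envelope of this $h$.

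c) The completion of the square in (3) is also used in [1, Lemma 3.2], where the argument is credited to Baillon's thesis. The proof of Lemma 3.1 ii) is a coordinate version of the argument in [7, Proposition 4.1].

## 4. ON VARIABLE REGULARIZATION PARAMETERS

We keep $A=P_C$, with $C$ given by (6). The parameter $\lambda:[0,+\infty[\to]0,+\infty[$ is now locally absolutely continuous, and we set $\mu=1/\lambda$. The lower limit in (1) is understood up to null sets. Thus its second condition says that, for some $t_0\ge0$ and $\delta\in]0,1]$,

$$
\dot\mu\le(1-\delta)\mu\quad\text{a.e. on }[t_0,+\infty[. \tag{9}
$$

As in [3], set $z=x+\mu v$. The differential equation in (RN) becomes $\dot z=-(\mu-\dot\mu)v$. For weak convergence we use [3, Theorem 3.7]: under (1), for every strong global solution of (RN), $x(t)$ converges weakly to a zero of $A$.

**4.1. The comparison estimate.**

**Lemma 4.1.** *Suppose that $\lambda(\cdot)$ is bounded from above and that (9) holds. Let $(x,v)$ be a strong global solution of (RN) such that*

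$$
\|z(t_0)-w(\theta_0)\|^2\le\tfrac18\qquad\text{for some }\ \theta_0\ge\max\{e^{20/\delta},\,1+\mu(t_0)\}.
$$

*Then $x(t)\rightharpoonup0$ and $\liminf_{t\to+\infty}\|x(t)\|\ge\frac12$.*

*Proof.* The weak convergence follows from the theorem just quoted, since $0$ is the only zero of $A$.

For $t\ge t_0$, set $\theta(t)=\theta_0+\int_{t_0}^t(\mu-\dot\mu)$. By (9), $\dot\theta\ge\delta\mu\ge\delta\dot\mu$. Since $\inf\mu>0$, the first inequality shows that $\theta$ increases to $+\infty$. Integrating $\dot\theta\ge\delta\dot\mu$ gives

$$
1+\mu\le\theta_0+\frac{\theta-\theta_0}{\delta}\le\frac\theta\delta. \tag{10}
$$

Apply (3) to $v=P_Cx$ and $c=g(\theta)$. With Lemma 3.1 i) and (10), we get

$$
\langle g(\theta)-v,z\rangle\le(1+\mu)\langle g(\theta)-v,v\rangle\le\frac{1+\mu}4\,\frac{\beta(\theta)}\theta\le\frac{\beta(\theta)}{4\delta}.
$$

Therefore, as in (8),

$$
\frac12\frac d{dt}\|z-w(\theta)\|^2=\dot\theta\,\langle g(\theta)-v,z-w(\theta)\rangle\le\frac5{4\delta}\,\beta(\theta)\,\dot\theta .
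$$

It follows that $\|z-w(\theta)\|^2\le\frac18+\frac5{2\delta\ln\theta_0}\le\frac14$, and so $\langle z,w(\theta)\rangle\ge\frac12$. Using $v\in C$ and (10) once more,

$$
\|x\|\ge\langle z,w(\theta)\rangle-\mu\langle v,w(\theta)\rangle\ge\frac12-\mu\beta(\theta)\ge\frac12-\frac1{\delta\ln^2\theta}.
$$

Let $t\to+\infty$ to conclude. $\square$

**4.2. The open-loop case.**

**Theorem 4.2.** *For every positive, locally absolutely continuous $\lambda(\cdot)$ satisfying (1), the system (RN) with $A=P_C$ has a strong global solution for which $x(t)$ converges weakly, and not strongly, to $0$.*

*Proof.* Choose $t_0,\delta$ as in (9), and $\theta_0\ge\max\{e^{20/\delta},1+\mu(t_0)\}$. Consider

$$
\dot z=-(\mu-\dot\mu)\,P_C\Big(\frac z{1+\mu}\Big),\qquad z(t_0)=w(\theta_0).
$$

The right-hand side vanishes at $z=0$ and is Lipschitz continuous in $z$, with a locally integrable constant. Solving forward and backward from $t_0$, we obtain a locally absolutely continuous solution on $[0,+\infty[$. Set $v=P_C\big(z/(1+\mu)\big)$ and $x=z-\mu v$. Then $x-v$ is a positive multiple of $z/(1+\mu)-v$, so $v=P_Cx$ by (2). Hence $(x,v)$ solves (RN), and Lemma 4.1 applies. $\square$

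**Remark 4.3.** Theorem 4.2 covers $\lambda(t)=e^{-\gamma t}$ for every $\gamma\in[0,1[$. This range cannot be extended to $\gamma=1$, where all trajectories converge strongly for every maximal monotone operator with a zero [3, Proposition 5.1].

**4.3. The closed-loop case.** Let $\alpha:]0,+\infty[\to]0,+\infty[$ be of class $\mathcal C^1$. By [2, Theorem 4.1], for any Cauchy data $v_0\in A(x_0)$ with $v_0\ne0$, the system

$$
v(t)\in A(x(t)),\qquad \alpha(\|v(t)\|^2)\,\dot x(t)+\dot v(t)+v(t)=0 \tag{11}
$$

has a unique strong global solution. The hypotheses below are those of the weak convergence result [2, Theorem 5.1].

**Theorem 4.4.** *Suppose that $\alpha$ is bounded from above near $0$ and that $\limsup_{r\to0^+}r\alpha'(r)/\alpha(r)<\frac12$. Then (11) with $A=P_C$ has a strong global solution for which $x(t)$ converges weakly, and not strongly, to $0$.*

*Proof.* Choose $\gamma\in]0,1[$ and $r_0>0$ such that, on $]0,r_0]$, the function $\alpha$ is bounded and $r\alpha'(r)\le\frac\gamma2\alpha(r)$. Then $r^{-\gamma/2}\alpha(r)$ is nonincreasing on this interval, so $1/\alpha(r)\le Kr^{-\gamma/2}$ there, for some constant $K$.

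Take $x_0=w(\theta_0)$ and $v_0=P_Cx_0$, with $\theta_0$ large. Inequality (3) with $c=0$ gives $\|v_0\|^2\le\langle v_0,x_0\rangle\le\beta(\theta_0)$. With $c=g(2\theta_0)$, which has norm at most $1$, it gives $\langle c,x_0\rangle\le2\|v_0\|$. By (7), $\langle c,x_0\rangle\sim\frac{\ln2}2\beta(\theta_0)$ as $\theta_0\to+\infty$. Hence, for large $\theta_0$,

$$
\tfrac1{10}\beta(\theta_0)\le\|v_0\|\le\beta(\theta_0)^{1/2}\le r_0^{1/2}.
$$

Consequently $\mu_0:=1/\alpha(\|v_0\|^2)\le K\|v_0\|^{-\gamma}$ satisfies

$$
\mu_0=o(\theta_0)\quad\text{and}\quad\mu_0\|v_0\|\to0\qquad\text{as }\theta_0\to+\infty. \tag{12}
$$

Let $(x,v)$ be the solution of (11) issued from $(x_0,v_0)$, and set $r=\|v\|^2$. By monotonicity, $\langle\dot x,\dot v\rangle\ge0$ almost everywhere. Taking the inner product of (11) with $\dot v$ gives $\|\dot v\|^2\le-\langle v,\dot v\rangle$. Hence $\|\dot v\|\le\|v\|$ and $-2r\le\dot r\le0$, so that $0<r(t)\le r_0$ for all $t$. The parameter $\lambda=\alpha(r)$ is thus positive, bounded and locally absolutely continuous, and

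$$
\frac{\dot\mu}\mu=\frac{r\alpha'(r)}{\alpha(r)}\cdot\frac{-\dot r}r\le\gamma .
$$

So (9) holds with $t_0=0$ and $\delta=1-\gamma$. Since $\mu(0)=\mu_0$ and $z(0)-w(\theta_0)=\mu_0v_0$, relation (12) shows that Lemma 4.1 applies when $\theta_0$ is large enough. $\square$
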